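\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper,margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\newtheorem{dfn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Norm}[1]{\left\|#1\right\|}
\newcommand{\eps}{\epsilon}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\IGN}{\textnormal{\texttt{IGN}}}
\newcommand{\AIN}{\textnormal{\texttt{AIN}}}

\begin{document}

\title{Incremental Newton Methods Beyond Quadratic Convergence:\\ The Optimal Order Is $2+\Theta(1/d)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how fast a smooth system of nonlinear equations in $d$ unknowns can be solved when each iteration reads the value and the gradient of one equation. The best known guarantee is order two per epoch, the same as for Newton's method. We give an incremental method of order $2+(\ln 2)/d$ per $d$ iterations, with $O(d^2)$ flops per iteration and $O(d^2)$ memory. For every $d\ge3$ it is faster than any method that evaluates the whole function and its Jacobian at a common point, because we prove that such methods have order at most $2+2^{1-d}$. Our main theorem shows that the gain has the best possible size. No incremental method can guarantee an order above $2+C/d$, where $C$ is an absolute constant. This holds on entire functions, and it allows randomization, unlimited memory and an adaptive choice of equations. Doubling the number of correct digits therefore costs $d-\Theta(1)$ component evaluations.
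\end{abstract}

\section{Introduction}

We consider the system of nonlinear equations
\begin{align}\label{eq:prob}
f(x)=0,\qquad f=(f_1,\dots,f_n)^\top:\R^d\to\R^n,\qquad n\ge d,
\end{align}
near a solution $x^*$ at which the Jacobian has full column rank. Newton's method and the Gauss--Newton method read all $n$ values and gradients at one point, and then double the number of correct digits.

Incremental methods read one equation at a time and move after each reading. The extended Kalman filter and its variants with stepsizes have sublinear or linear guarantees \cite{bertsekas,moriyama}. Superlinear incremental methods were first developed for strongly convex minimization \cite{rodomanov,mokhtari}. For problem (\ref{eq:prob}), Zhou, Liu, Liu and Luo \cite{zhou} proposed the incremental Gauss--Newton method (\IGN), which keeps a separate linearization point for every equation. They proved order $1+\nu$ per epoch when the Jacobian is $\nu$-H\"older continuous.

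That work asked what incremental Newton-type methods gain in local convergence. Its guarantee equals that of Gauss--Newton for the same number of evaluations, so two questions remain. Can reading the equations one at a time be strictly faster than reading them together, even for a square system, where no equation is redundant? If so, how fast can an incremental method be?

In this work, we answer both questions. Orders below are measured per $d$ component evaluations, on square systems.
\begin{itemize}
\item We propose the aligned incremental Newton method (\AIN), which has order at least $2+(\ln2)/d$ for $d\ge3$ when the Hessians are Lipschitz continuous (Theorem \ref{thm:alg}).
\item Every incremental method has order at most $2+C/d$ on almost every system from a family of entire functions (Theorem \ref{thm:lower}). This is the main result.
\item Every full-batch method has order at most $2+2^{1-d}$ on the same family, and is slower than \AIN{} for all $d\ge3$ (Theorem \ref{thm:batch}).
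\item The extra smoothness is needed. With only a H\"older continuous Jacobian, the order $1+\nu$ of \IGN{} is optimal among deterministic methods (Proposition \ref{prop:holder}).
\end{itemize}
The gain comes from the different ages of the linearizations in \IGN. The oldest one dominates the error, so successive visits to one equation approach $x^*$ along nearly the same line. The curvature seen at one visit is then the curvature needed at the next. The lower bound shows that no choice of points or equations can create much more alignment than this.

\paragraph{Paper Organization}
Section \ref{sec:pre} fixes the notation, the assumptions and the oracle. Section \ref{sec:alg} presents \AIN{} and its rate. Section \ref{sec:lower} presents the lower bounds. Section \ref{sec:related} discusses related work, and Section \ref{sec:concl} concludes. The proofs are in the appendix.

\section{Preliminaries}\label{sec:pre}

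\subsection{Notations}

We write $[d]=\{1,\dots,d\}$, $e_i$ for the standard basis vectors, and $\Norm{\cdot}$ for the Euclidean and operator norms. The gradient of $f_i$ is $g_i$, and the Jacobian of $f$ is $J$. For a square system we put
\[
v_i=J(x^*)^{-1}e_i .
\]
This vector is tangent at $x^*$ to the curve on which all equations except the $i$-th hold. The letters $C$ and $C_1$ denote absolute constants, independent of $d$, and $C$ may change from line to line.

\subsection{Assumptions}

The first two assumptions describe the setting of \cite{zhou}. The third is the extra smoothness used by our method.

\begin{asm}\label{asm:nondeg}
The point $x^*$ solves (\ref{eq:prob}) and $\sigma_{\min}(J(x^*))>0$.
\end{asm}
\begin{asm}\label{asm:holder}
The map $f$ is Lipschitz continuous, and $J$ is $\nu$-H\"older continuous for some $\nu\in(0,1]$.
\end{asm}
\begin{asm}\label{asm:smooth}
Each $f_i$ has a Lipschitz continuous Hessian in a neighborhood of $x^*$.
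\end{asm}

\subsection{The Oracle and the Order}

\begin{dfn}
An \emph{incremental method} works at times $t=0,1,\dots$. At time $t$ it outputs an estimate $x^t$, chooses an index $i_t$ and a point $z^t$, and receives $(f_{i_t}(z^t),g_{i_t}(z^t))$. The triple $(x^t,i_t,z^t)$ is any measurable function of the starting point, the first $t$ answers and a random seed. The method is \emph{full-batch} if it works in rounds, each of which queries all equations at one common point. The \emph{order} of a run is
\[
\ord=\limsup_{t\to\infty}\Big(\max\Big\{1,\ \ln\frac1{\Norm{x^t-x^*}}\Big\}\Big)^{d/t}.
\]
\end{dfn}

A run of order $\rho>1$ spends $d/\log_2\rho$ evaluations per doubling of the number of correct digits.

For the optimal order of incremental methods it suffices to study $n=d$. If $n>d$, evaluate $J(x^0)$ once and select $d$ rows greedily, each time taking the row farthest from the span of those already selected. Each of these distances is at least $\sigma_{\min}(J(x^0))/\sqrt n$. The selected determinant is thus bounded away from zero, and the selected square system satisfies Assumption \ref{asm:nondeg} once $x^0$ is close to $x^*$. Conversely, a hard square system can be padded with equations $0=0$. We assume $n=d$ unless stated otherwise.

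\section{The Aligned Incremental Newton Method}\label{sec:alg}

\subsection{The Algorithm}

Let $z_i$ be the last point at which equation $i$ was read. Let $G$ be the inverse of the matrix with rows $g_i(z_i)^\top$. For a square system, the \IGN{} iterate solves the $d$ stored linear equations. Its error is therefore $-Gr$, where $r_i$ is the error of the $i$-th linearization at $x^*$. Under superlinear convergence the oldest linearization typically has by far the largest error. If its index is $i$, the error of the iterate is almost parallel to $v_i$. In cyclic order, $i$ is also the next index to be read.

It follows that the error of the new linearization depends mainly on the curvature of $f_i$ along $v_i$. Two successive gradients of $f_i$ reveal this curvature. We use the models
\begin{align}\label{eq:model}
\phi_i(x)=f_i(z_i)+g_i(z_i)^\top(x-z_i)+\tfrac12(x-z_i)^\top B_i(x-z_i),
\end{align}
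where
\begin{align}\label{eq:psb}
B_i=\frac{ys^\top+sy^\top}{\Norm s^2}-\frac{(s^\top y)\,ss^\top}{\Norm s^4}.
\end{align}
Here $s$ is the difference of the last two query points of equation $i$, and $y$ is the difference of the two gradients. Formula (\ref{eq:psb}) is Powell's symmetric update \cite{powell} applied to the zero matrix. It satisfies $B_is=y$ and $\Norm{B_i}\le3\Norm y/\Norm s$.

The alignment could fail if some model error happened to be unusually small. We enforce it by moving each query point a prescribed distance along $Ge_i\approx v_i$. Algorithm \ref{alg:ain} gives the details, with $\phi=(\phi_1,\dots,\phi_d)^\top$ and
\[
R=2+\frac{\ln2}{d},\qquad \tau=R^{1/d}.
\]

\begin{algorithm}[t]
\caption{Aligned Incremental Newton Method (\AIN)}\label{alg:ain}
\begin{algorithmic}[1]
\State \textbf{Input:} $x^0\in\R^d$. Evaluate $f(x^0)$ and $J(x^0)$, and stop if $f(x^0)=0$.
\State $\eps=\Norm{f(x^0)}^{1/6}$,\quad $G=J(x^0)^{-1}$,\quad $z_i=x^0$ and $B_i=0$ for all $i\in[d]$
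\For{$t=0,1,\dots$}
\State $i=i_t=(t\bmod d)+1$
\State query equation $i$ at $z^t=x^t+\eps^{\tau^t}Ge_i$
\State $s=z^t-z_i$,\quad $y=g_i(z^t)-g_i(z_i)$
\State $z_i\gets z^t$, and define $B_i$ and $\phi_i$ by (\ref{eq:psb}) and (\ref{eq:model})
\State $G\gets G-Ge_iy^\top G/(1+y^\top Ge_i)$
\If{$t+1<2d$}
\State $x^{t+1}=x^0$
\Else
\State $x'=x^t-G\phi(x^t)$,\quad $x^{t+1}=x'-G\phi(x')$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Each $B_i$ is stored through its pair $(s,y)$, so one model costs $O(d)$ flops to evaluate. An iteration takes one oracle call and $O(d^2)$ flops, and the memory is $O(d^2)$. The method needs no problem constants.

\subsection{The Convergence Analysis}

Put $\eps_t=\eps^{\tau^t}$ for every integer $t$. The analysis tracks the direction of the error as well as its size.

\begin{lem}\label{lem:align}
Let $d\ge3$ and let Assumptions \ref{asm:nondeg} and \ref{asm:smooth} hold. If $x^0$ is close enough to $x^*$, then \AIN{} is well defined, and for all $t\ge0$,
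\begin{align}\label{eq:H}
x^t-x^*=a_tv_{i_t}+w^t\qquad\text{with}\qquad |a_t|\le\eps_t/2,\quad \Norm{w^t}\le\eps_{t+1}.
\end{align}
\end{lem}

The rate follows at once.

\begin{thm}\label{thm:alg}
In the setting of Lemma \ref{lem:align}, for all $t\ge0$,
\[
\Norm{x^t-x^*}\le\big(1+\Norm{J(x^*)^{-1}}\big)\,\Norm{f(x^0)}^{\frac16\left(2+\frac{\ln2}{d}\right)^{t/d}}.
\]
In particular, \AIN{} has order at least $2+(\ln2)/d$.
\end{thm}

\section{The Lower Bounds}\label{sec:lower}

\subsection{The Main Results}

Fix $\eta>0$. Let $\xi_{i,\kappa}$, for $i\in[d]$ and multi-indices $\kappa\in\mathbb N^d$, be independent standard normal variables, independent of the seed of the method. The hard system is
\begin{align}\label{eq:hard}
f_i(x)=x_i+\eta\,e^{-\Norm x^2}\sum_{\kappa}\xi_{i,\kappa}\frac{x^\kappa}{\kappa!},\qquad i\in[d].
\end{align}
Almost surely $\sup_{i,\kappa}2^{-|\kappa|}|\xi_{i,\kappa}|<\infty$. Then $f$ is entire, and every derivative of $f(x)-x$ is bounded on $\R^d$. Let $\mathcal E$ be the event that $f(x)-x$ and its first three derivatives have norm at most $1/4$ everywhere. Its probability tends to one as $\eta\to0$. On $\mathcal E$ the system has a unique solution $x^*$ and satisfies Assumptions \ref{asm:nondeg}--\ref{asm:smooth}.

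\begin{thm}\label{thm:lower}
There is an absolute constant $C$ with the following property. For every $d\ge1$, every incremental method and every fixed starting point, the run on system (\ref{eq:hard}) satisfies
\[
\ord\le2+\frac Cd\qquad\text{almost surely on }\mathcal E.
\]
\end{thm}

\begin{thm}\label{thm:batch}
Let $\rho_d$ be the root of $\rho^{d-1}(\rho-2)=1$ in $(2,3]$. For every full-batch method and every fixed starting point, the run on system (\ref{eq:hard}) satisfies
\[
\ord\le\rho_d\le2+2^{1-d}\qquad\text{almost surely on }\mathcal E.
\]
Moreover, $\rho_d<2+(\ln2)/d$ for every $d\ge3$.
\end{thm}

Both conclusions hold simultaneously for all rational starting points. By Fubini's theorem, each method therefore obeys its bound on some fixed entire system, from starting points arbitrarily close to the solution. Combining this with Theorem \ref{thm:alg} and the reduction in Section \ref{sec:pre} gives the optimal order.

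\begin{cor}\label{cor:main}
Let $n\ge d\ge3$. Let $\rho^*$ be the supremum of the orders that an incremental method can guarantee, from all sufficiently close starting points, on every system satisfying Assumptions \ref{asm:nondeg}--\ref{asm:smooth}. Then
\[
2+\frac{\ln2}{d}\le\rho^*\le2+\frac Cd .
\]
The optimal number of evaluations per doubling of the correct digits lies between $d-C$ and $d-2/5$. The same bounds hold if the systems are also required to be entire.
\end{cor}

\subsection{The Analysis}\label{sec:analysis}

We work on $\mathcal E$ and fix a large horizon $T$. Here and in Appendices \ref{app:anti} and \ref{app:lower}, the constants in $O(\cdot)$ depend only on $d$ and $\eta$.

Lift points and directions to $\R^{d+1}$ by $\bar x=(1,x)$ and $\hat v_j=(0,v_j)$. Let $V\subset\R^{d+1}$ be a subspace and let $\Pi_V$ be the orthogonal projector onto $V^\perp$. For $S\subset[d]$ define
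\begin{gather*}
\delta_V=\Norm{\Pi_V\bar x^*},\qquad \gamma_V=\ln\frac{\Norm{\bar x^*}}{\delta_V}\ge0,\\
\alpha_V(S)=\Big\|\Pi_V\bar x^*\wedge\bigwedge_{l\in S}\Pi_V\hat v_l\Big\|,\qquad
\beta_V(S)=\Big\|\bigwedge_{l\in S}\Pi_V\hat v_l\Big\|.
\end{gather*}
The norm of a wedge product is the volume spanned by its factors, and $\alpha_V(\emptyset)=\delta_V$. We call $V$ \emph{available at time $t$} if it is spanned by at most $d$ of the vectors $\bar z^0,\dots,\bar z^t,\bar x^t$. Such a subspace is determined by the seed and the first $t$ answers.

If a polynomial $p$ vanishes at all past queries to equation $i$, then the method cannot detect a change of $f_i$ by a multiple of $p^2$. We take $p$ to be a product of affine functions, one for each block of consecutive queries. The next definition measures how small such a $p^2$ has to be at $x^*$.

\begin{dfn}\label{def:level}
Fix an equation $i$, and let $t_1<t_2<\cdots$ be the times $t<T$ with $i_t=i$. Put $V(a,m)=\spn\{\bar z^{t_{a+1}},\dots,\bar z^{t_m}\}$ and
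\[
L_0=T^3,\qquad L_m=\min_{\max\{0,m-d\}\le a<m}\big\{L_a+2\gamma_{V(a,m)}\big\}.
\]
The \emph{level} of equation $i$ at time $t$ is $\ell_i(t)=L_m$, where $m$ is the number of its queries before time $t$. We write $\lambda_1(t)\le\dots\le\lambda_d(t)$ for the levels in increasing order.
\end{dfn}

Thus $L_m-T^3$ is the minimum of $2\sum\gamma_V$ over all partitions of the first $m$ queries into consecutive blocks of size at most $d$. Deleting the last query cannot increase this sum, so $L_m$ is nondecreasing in $m$. The offset $T^3$ makes errors of size $O(T^2)$ negligible.

An undetectable change of $f_j$ moves the solution along $v_j$. This gives the only probabilistic step of the proof.

\begin{lem}\label{lem:anti}
Almost surely on $\mathcal E$, the following holds for all large $T$. Let $t\le T$, let $V$ be available at time $t$, let $S\subset[d]$ and $j\in[d]\setminus S$, and let $\ell_j(t)\le\Lambda\le5^T$. Then
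\begin{align}\label{eq:star}
e^{-\Lambda}\beta_V(S\cup\{j\})\le e^{O(T^2)}\Big(\alpha_V(S)+\delta_Ve^{-\Lambda/2}+e^{-3\Lambda/2}\Big).
\end{align}
\end{lem}

The remaining lemmas are deterministic consequences of (\ref{eq:star}) for large $T$. The first says that $k$ points can account for at most $k-1$ directions of the error.

\begin{lem}\label{lem:crude}
All levels are at most $5^T$. If $V$ is available at time $t\le T$ and $\dim V\le k\le d$, then
\begin{align}\label{eq:crude}
\gamma_V\le\lambda_k(t)+O(T^2).
\end{align}
Furthermore, $L_m\le4L_{m-1}$, $\ \lambda_d(T)\le4T\lambda_1(T)$, and $\ln(1/\Norm{x^T-x^*})\le2\lambda_1(T)$.
\end{lem}

Lemma \ref{lem:crude} suffices for Theorem \ref{thm:batch}. It is too weak for Theorem \ref{thm:lower}, because it treats old query points as if they had been chosen with current knowledge. The next lemma takes their ages into account. In a sum over consecutive queries, the query made $r$ visits ago is charged only the level of rank $r+3$.

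\begin{lem}\label{lem:fine}
Fix an equation and its queries $a+1,\dots,a+K$, where $2\le K\le d-1$. Suppose that the numbers $L$ and $\Lambda_2,\dots,\Lambda_K$ satisfy
\[
\frac{L_{a+q}}{2^qL}\in[0.99,1.01]\quad(0\le q\le K),
\]
\[
\frac{\Lambda_q}{2^{q-1}L}\in[0.99,1.02]\quad\text{and}\quad\Lambda_q\ge\lambda_{K-q+3}(t_{a+q})\quad(2\le q\le K).
\]
Then
\[
\sum_{q=2}^K(L_{a+q}-L_a)\le2\sum_{q=2}^K\Lambda_q+O(T^2).
\]
\end{lem}

Finally, we charge all growth beyond doubling to the increase of the lowest few levels. Let $\theta=2^{-1/16}$ and $\Phi_k(t)=\sum_{r=1}^k\ln\lambda_r(t)$. For a fixed equation define
\[
Z_m=2^{-m}\sum_{b=0}^mL_b,\qquad
\Delta_{m,k}=\Phi_k(t_m+1)-\Phi_k(t_m)\ge0,\qquad
\Gamma_m=\theta^d+\sum_{r=0}^d\sum_{k=1}^d\theta^{r+k}\Delta_{m-r,k},
\]
where $\Gamma_m$ is defined for $m>d$.

\begin{lem}\label{lem:record}
If $m>d$ and $Z_m\ge Z_b$ for all $b\le m$, then $\ln(Z_m/Z_{m-1})\le C\,\Gamma_m$.
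\end{lem}

Summed over all queries to all equations, the increments $\Delta_{m,k}$ telescope. The total growth beyond doubling is then at most a constant multiple of the growth of a single level, up to a term exponentially small in $d$. This is why only $O(1)$ evaluations per doubling can be saved.

\subsection{The Case of H\"older Continuous Jacobians}

Without Assumption \ref{asm:smooth}, the gain disappears.

\begin{prop}\label{prop:holder}
Fix $\nu\in(0,1]$ and a deterministic incremental method started at $0$. There is a square system satisfying Assumptions \ref{asm:nondeg} and \ref{asm:holder} on which $\ord\le1+\nu$. The quantities $\Norm{x^*}$ and $\sup_x\Norm{J(x)-I}$, and the H\"older constant of $J$, can all be made arbitrarily small.
\end{prop}

Hence, among deterministic methods, the order proved in \cite{zhou} is optimal in its own setting when $n=d$. When $n>d$, the optimal order is attained by running \IGN{} on $d$ selected equations.

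\section{Related Work}\label{sec:related}

\begin{table}[t]
\centering
\caption{Asymptotic number of component evaluations per doubling of the correct digits, for smooth systems with $n\ge d\ge3$. Row selection is done once and is not included in the costs.}\label{tab}
\smallskip
\begin{tabular}{lccc}
\toprule
Methods & Evaluations & Flops per evaluation & Memory\\
\midrule
Gauss--Newton & $n$ & $O(d^2)$ & $O(d^2)$\\
\IGN{} and its mini-batch version \cite{zhou} & $n$ & $O(d^2)$ & $O(nd)$\\
Newton on $d$ selected rows & $d$ & $O(d^2)$ & $O(d^2)$\\
\AIN{} on $d$ selected rows (Theorem \ref{thm:alg}) & $\le d-2/5$ & $O(d^2)$ & $O(d^2)$\\
\midrule
Any full-batch method (Theorem \ref{thm:batch}) & $\ge n/\log_2(2+2^{1-d})$ & unlimited & unlimited\\
Any incremental method (Theorem \ref{thm:lower}) & $\ge d-C$ & unlimited & unlimited\\
\bottomrule
\end{tabular}
\end{table}

Table \ref{tab} compares our bounds with the earlier guarantees.

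\AIN{} takes its cyclic order, its separate expansion points and its low-rank inverse update from \IGN{} \cite{zhou}; see also \cite{rodomanov}. Raising the order by reusing old evaluations is classical in one variable \cite{traub}. For systems, the tensor methods of Schnabel and Frank \cite{schnabel} build low-rank quadratic terms from past iterates. Brown \cite{brown} and Brent \cite{brent} treat the equations one at a time to save function values when the Jacobian is approximated by differences. The new ingredient in \AIN{} is that each equation gets its own fixed direction of approach.

The closest lower bound is that of Brent, Winograd and Wolfe \cite{bww}. They proved that a scalar method using values and first derivatives has order at most $3$, even with unlimited memory. This is the value $\rho_1$ in Theorem \ref{thm:batch}. The idea of perturbing by a polynomial that vanishes at the past queries comes from this line of work. Wo\'zniakowski \cite{woz} showed that in two or more dimensions a finite memory does not raise the maximal order of stationary iterations that evaluate the whole operator and its derivatives. Theorem \ref{thm:batch} concerns the asymptotic order of arbitrary methods, which may be nonstationary or randomized. Gaussian priors with adaptive observations are a standard tool in information-based complexity \cite{tww}.

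Among recent results, Colbrook \cite{colbrook} proved the Kung--Traub conjecture, and Castro Mar\'in \cite{castro} proved a counterpart for systems. Both concern methods without memory. Yudin and Gasnikov \cite{yudin} proved global complexity bounds for Gauss--Newton-type methods that query full linearizations. None of these works treats component queries.

Our oracle returns a value and a gradient at the same point, as in \cite{zhou} and as reverse-mode differentiation does. This matters for the comparison. The King--Werner method \cite{werner} has order $1+\sqrt2$ with one function value and one Jacobian per step, but it takes them at different points. Each of its steps costs two rounds in our model.

\section{Conclusion}\label{sec:concl}

We have shown that the optimal order of incremental methods for smooth nonlinear equations is $2+\Theta(1/d)$ per $d$ evaluations. For $d\ge3$, incremental access is strictly more powerful than full-batch access. On square systems it saves a bounded number of evaluations per doubling of the digits, and no method can save more.

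We have not determined the best constant in $\Theta(1/d)$. Our results also concern the asymptotic order in exact arithmetic. The neighborhood required by our analysis of \AIN{} shrinks quickly with $d$, and we make no claim of a speedup at machine precision.

\newpage
\appendix
\noindent{\LARGE\textbf{Appendix}}

\medskip
\noindent Appendix \ref{app:alg} analyzes \AIN. Appendix \ref{app:anti} proves the geometric lemmas. Appendix \ref{app:lower} derives the lower bounds from them. Appendix \ref{app:holder} treats H\"older continuous Jacobians.

\section{The Convergence Analysis for \texttt{AIN}}\label{app:alg}

\begin{proof}[Proof of Lemma \ref{lem:align} and Theorem \ref{thm:alg}]
For $d\ge3$ we have $R<2.24$ and $\tau<1.31$. Also,
\[
R(R-2)=\frac{2\ln2}d+\Big(\frac{\ln2}d\Big)^2<2(2^{1/d}-1)<2(\tau-1).
\]
Therefore
\begin{align}\label{eq:exps}
R^2<6,\qquad \frac1R>\tau-1>1-\frac1\tau,\qquad 2+\frac1R>2+\frac{2(\tau-1)}R>R.
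\end{align}
In this proof the constants in $O(\cdot)$ depend only on $f$. The symbol $o(\cdot)$ refers to $x^0\to x^*$, so that $\eps\to0$. It is uniform in $t\ge0$, because it always comes from a fixed positive power of $\eps_t\le\eps$. By (\ref{eq:exps}),
\begin{align}\label{eq:prod}
\eps_{t-d}\,\eps_t=o(\eps_{t+1}),\qquad \eps_{t-d}\,\eps_{t-1}\le\eps_t .
\end{align}
We prove by induction on $t$ statement (\ref{eq:H}), the statement
\begin{align}\label{eq:Z}
z^t-x^*=b_tv_{i_t}+\tilde w^t,\qquad \eps_t/2\le b_t\le3\eps_t/2,\quad\Norm{\tilde w^t}\le2\eps_{t+1},
\end{align}
and, for $t\ge d$, the following bounds on the model built at iteration $t$:
\begin{align}\label{eq:M}
\Norm{B_{i_t}}=O(1),\qquad |\phi_{i_t}(x^*)|=o(\eps_{t+d}).
\end{align}
The constants in (\ref{eq:H}) and (\ref{eq:Z}) are explicit, and (\ref{eq:M}) will be derived from (\ref{eq:Z}) alone. So no constant grows during the induction.

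Assume the three statements before time $t$. At the start of iteration $t$, every stored point is within $O(\eps_{t-d})$ of $x^*$. The matrix of stored gradients is thus nonsingular. By the Sherman--Morrison formula $G$ is its inverse, and
\begin{align}\label{eq:G}
G=J(x^*)^{-1}+O(\eps_{t-d}).
\end{align}

\textbf{Part I: the iterate.} If $t<2d$, then $\Norm{x^t-x^*}=O(\eps^6)=o(\eps_{2d})$, and (\ref{eq:H}) holds with $a_t=0$.

Let $t\ge2d$. The current models were built at times $t-d,\dots,t-1$, and the oldest has index $i_t$. By (\ref{eq:M}), entry $i_t$ of $\phi(x^*)$ is $o(\eps_t)$ and the other entries are $o(\eps_{t+1})$. With (\ref{eq:prod}) and (\ref{eq:G}), this gives
\[
-G\phi(x^*)=a_tv_{i_t}+o(\eps_{t+1}),\qquad a_t=o(\eps_t).
\]
For $\Norm{x-x^*}=O(\eps_{t-d})$, expanding (\ref{eq:model}) gives
\[
x-G\phi(x)-x^*=-G\phi(x^*)+O(\eps_{t-d}\Norm{x-x^*}).
\]
Apply this to $x^{t-1}$, whose error is $O(\eps_{t-1})$. By (\ref{eq:prod}) we get $\Norm{x'-x^*}=O(\eps_t)$. A second application gives $x^t-x^*=a_tv_{i_t}+o(\eps_{t+1})$, which proves (\ref{eq:H}).

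\textbf{Part II: the query point.} By (\ref{eq:prod}) and (\ref{eq:G}), we have $\eps_tGe_{i_t}=\eps_tv_{i_t}+o(\eps_{t+1})$. This proves (\ref{eq:Z}) with $b_t=a_t+\eps_t$. For $t<d$ we have $s=\eps_tGe_{i_t}\ne0$, so (\ref{eq:psb}) is defined.

\textbf{Part III: the model.} Let $t\ge d$, $i=i_t$, $u=z^t-x^*$ and $H=\nabla^2f_i(x^*)$. Statement (\ref{eq:Z}) at times $t$ and $t-d$ gives
\[
s=z^t-z^{t-d}=-b_{t-d}v_i+O(\eps_{t-d+1}).
\]
Hence $\Norm s=\Theta(\eps_{t-d})$, and Assumption \ref{asm:smooth} gives $y=Hs+O(\eps_{t-d}^2)$. So $\Norm{B_i}=O(1)$, and the symmetric matrix $E=B_i-H$ satisfies $\Norm E=O(1)$ and $\Norm{Es}=O(\eps_{t-d}^2)$. Write $u=-(b_t/b_{t-d})s+u'$. Then
\[
\Norm{u'}=O\Big(\eps_{t+1}+\eps_t\frac{\eps_{t-d+1}}{\eps_{t-d}}\Big)=O\big(\eps_t^{1+(\tau-1)/R}\big).
\]
Taylor's formula and $f_i(x^*)=0$ now give
\[
\phi_i(x^*)=\tfrac12u^\top Eu+O(\eps_t^3)=O\big(\eps_t^2\eps_{t-d}+\Norm{u'}^2\big)
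=O\big(\eps_t^{2+1/R}+\eps_t^{2+2(\tau-1)/R}\big).
\]
By (\ref{eq:exps}), this is $o(\eps_t^R)=o(\eps_{t+d})$. The induction is complete.

Finally, (\ref{eq:H}) gives $\Norm{x^t-x^*}\le(1+\Norm{J(x^*)^{-1}})\eps_t$. The evaluations at $x^0$ shift the count of oracle calls by a constant, which does not affect the order.
\end{proof}

\section{The Geometry of the Query Points}\label{app:anti}

\subsection{Proof of Lemma \ref{lem:anti}}

\textbf{Part I: undetectable shifts.} Let $\mathcal F_t$ be generated by the seed and the first $t$ answers. Up to known terms, these answers are finitely many inner products of $\xi$ with adaptively chosen square-summable sequences. Call an $\mathcal F_t$-measurable, finitely supported sequence $\zeta$ \emph{undetectable} if it is orthogonal to all of these sequences.

We use the standard conditioning property of Gaussian measures under adaptive linear observations \cite{tww}. Given $\mathcal F_t$, the component of $\xi$ along an undetectable $\zeta\neq0$ is standard normal and independent of the orthogonal component. Hence the conditional laws of $\xi$ and $\xi+a\zeta$ are within $|a|\Norm\zeta$ in total variation.

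Condition on $\mathcal F_t$. Let $Q$ be any measurable function with values in $[0,\infty]$, let $N\ge1$ be an integer, and put
\[
\mathcal B=\{\xi:\ Q(\xi+a\zeta)>Q(\xi)\text{ for all integers }a\text{ with }1\le|a|\le N\}.
\]
The events $\{\xi+a\zeta\in\mathcal B\}$ for $a=0,\dots,N$ are pairwise disjoint, since two of them would give opposite strict inequalities. Each has conditional probability at least $\Pr(\xi\in\mathcal B\mid\mathcal F_t)-N\Norm\zeta$. Therefore
\begin{align}\label{eq:bad}
\Pr(\xi\in\mathcal B\mid\mathcal F_t)\le\frac1N+N\Norm\zeta .
\end{align}

\textbf{Part II: a union bound.} Fix $t\le T$ and $j\in[d]$. Partition the queries to equation $j$ before time $t$ into consecutive blocks of size at most $d$. For each block, let $W$ be the span of its lifted points, and choose one coordinate of the affine map $x\mapsto\Pi_W\bar x$. Let $p$ be the product of the chosen coordinates, with $p=1$ if there are no queries. For an integer $0\le r\le5^T$ put
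\[
h(x)=e^{-T^3-r}e^{-\Norm x^2}p(x)^2 .
\]
The function $h$ and its gradient vanish at all these queries. So adding $h$ to $f_j$ amounts to adding an undetectable sequence $\zeta$ to $\xi$.

The polynomial $p^2$ has degree at most $2T$, and the absolute values of its coefficients sum to at most $(d+1)^T$. Hence $\Norm\zeta$ and the suprema of $|h|$, $\Norm{\nabla h}$ and $\Norm{\nabla^2h}$ are all at most $e^{-T^3+O(T\ln T)}$.

Fix also $S$ and a subspace $V$ available at time $t$. For a system with $\sup_x\Norm{J(x)-I}\le1/2$, let $Q$ be $\alpha_V(S)$, computed from the unique zero of that system and its Jacobian there, with $V$ held fixed. For all other systems let $Q=\infty$. Apply (\ref{eq:bad}) with $N=\lceil e^{T^2}\rceil$. For large $T$ the bound is at most $2e^{-T^2}$.

For each $t$, the choices of $j,p,r,S,V$ form an $\mathcal F_t$-measurable list of length $e^{O(T)}$. A union bound and the Borel--Cantelli lemma give the following conclusion, almost surely for all large $T$. For every choice there is an integer $a$ with $1\le|a|\le N$ such that $\tilde f=f+ah\,e_j$ satisfies $Q(\tilde f)\le Q(f)$.

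\textbf{Part III: the motion of the solution.} Now work on $\mathcal E$. Take the partition that attains $\ell_j(t)$. In each block take the coordinate that is largest in absolute value at $x^*$; this value lies between $\delta_W/\sqrt{d+1}$ and $\delta_W$. Then $p(x^*)^2=e^{T^3-\ell_j(t)+O(T)}$. With $r=\lceil\Lambda-\ell_j(t)\rceil$ we obtain
\[
\sigma:=|a|\,h(x^*)=e^{-\Lambda+O(T^2)}.
\]
The function $|a|h$ is nonnegative on $\R^d$, and its Hessian has norm at most $1/2$. Hence $\Norm{a\nabla h(x^*)}\le\sigma^{1/2}$. The Jacobian of $\tilde f$ is within $1/2$ of $I$, so the zero $\tilde x$ of $\tilde f$ satisfies $\Norm{\tilde x-x^*}\le2\sigma$. Expanding $\tilde f(\tilde x)=0$ and the Jacobian of $\tilde f$ around $x^*$ gives
\[
\tilde x=x^*\pm\sigma v_j+O(\sigma^{3/2}),\qquad \tilde v_l=v_l+O(\sigma^{1/2})\quad(l\in[d]).
\]
Let $\omega$ and $\tilde\omega$ be the wedge products that define $\alpha_V(S)$ for $f$ and $\tilde f$. By multilinearity,
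\[
\tilde\omega=\omega\pm\sigma\,\Pi_V\hat v_j\wedge\bigwedge_{l\in S}\Pi_V\hat v_l+O\big(\delta_V\sigma^{1/2}+\sigma^{3/2}\big).
\]
Since $\Norm{\tilde\omega}\le\Norm\omega=\alpha_V(S)$, we get
\[
\sigma\beta_V(S\cup\{j\})\le2\alpha_V(S)+O\big(\delta_V\sigma^{1/2}+\sigma^{3/2}\big),
\]
which is (\ref{eq:star}). \qed

\subsection{Proof of Lemma \ref{lem:crude}}

On $\mathcal E$, the matrix with columns $\bar x^*,\hat v_1,\dots,\hat v_d$ and its inverse are bounded. This has the following consequence, for some $c_0=c_0(d)>0$.
\begin{quote}
(F) If $\dim W\le k$, then among any $k+1$ of these columns, one is at distance at least $c_0$ from $W$.
\end{quote}
Indeed, their span contains a unit vector orthogonal to $W$, and this vector is a combination of them with bounded coefficients.

Suppose that $\lambda_k(t)\le5^T$. Apply (F) to $V$, with $\bar x^*$ and the vectors $\hat v_j$ of the $k$ equations of lowest level at time $t$. If $\delta_V\ge c_0$, then (\ref{eq:crude}) is clear. Otherwise $\beta_V(\{j\})\ge c_0$ for one of these equations. Then (\ref{eq:star}) with $S=\emptyset$ and $\Lambda=\lambda_k(t)$ gives
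\[
e^{-\Lambda}\le e^{O(T^2)}\big(\delta_V+e^{-3\Lambda/2}\big).
\]
The last term can be absorbed because $\Lambda\ge T^3$. This proves (\ref{eq:crude}) whenever $\lambda_k(t)\le5^T$.

Taking $k=1$ and $a=m-1$ in Definition \ref{def:level}, we get
\[
L_m\le L_{m-1}+2\lambda_1(t_m)+O(T^2)\le L_{m-1}+3\lambda_1(t_m)\le4L_{m-1}.
\]
By induction on $t$, all levels at time $t$ are at most $4^tT^3\le5^T$. So (\ref{eq:crude}) always applies. Summing the middle inequality gives $\lambda_d(T)\le T^3+3T\lambda_1(T)\le4T\lambda_1(T)$. Finally, $V=\spn\{\bar x^T\}$ has $\delta_V\le\Norm{x^T-x^*}$, and (\ref{eq:crude}) gives the last claim. \qed

\subsection{Proof of Lemma \ref{lem:fine}}

Write $V_q=V(a,a+q)$, $\delta_q=\delta_{V_q}$ and $D_q=(L_{a+q}-L_a)/2$. The space $V_q$ is available at time $t_{a+q}$. Definition \ref{def:level} gives $\gamma_{V_q}\ge D_q$, so
\begin{align}\label{eq:delta}
\delta_q\le2e^{-D_q}.
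\end{align}

\textbf{Part I: choosing the equations.} We choose $j_K,j_{K-1},\dots,j_2$ in this order. The space $V_2+\spn\{\hat v_{j_{q+1}},\dots,\hat v_{j_K}\}$ has dimension at most $K-q+2$. By (F), one of the $K-q+3$ equations of lowest level at time $t_{a+q}$ has its vector $\hat v_j$ at distance at least $c_0$ from this space. Call it $j_q$. The chosen indices are distinct, and $\ell_{j_q}(t_{a+q})\le\Lambda_q\le L_{a+q}\le5^T$. Put
\[
\beta_q=\beta_{V_q}(\{j_q,\dots,j_K\}),\qquad \alpha_q=\alpha_{V_q}(\{j_{q+1},\dots,j_K\}).
\]
Then $\beta_2\ge c_0^{K-1}$ and $\alpha_K=\delta_K$.

\textbf{Part II: two inequalities.} Lemma \ref{lem:anti} holds for all index sets at once, so it applies to these indices. Together with (\ref{eq:delta}), it gives
\begin{align}\label{eq:step1}
e^{-\Lambda_q}\beta_q\le e^{O(T^2)}\big(\alpha_q+e^{-D_q-\Lambda_q/2}+e^{-3\Lambda_q/2}\big).
\end{align}
For $q<K$ we also have
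\begin{align}\label{eq:step2}
\alpha_q\le\delta_q\beta_{q+1}+O(\delta_{q+1}).
\end{align}
To see this, suppose first that $V_{q+1}=V_q\oplus\R u$ with a unit vector $u\perp V_q$. Write $\Pi_{V_q}\bar x^*=cu+w$, where $|c|\le\delta_q$ and $\Norm w=\delta_{q+1}$. The wedge product of $u$ with $\Pi_{V_q}\hat v_{j_{q+1}},\dots,\Pi_{V_q}\hat v_{j_K}$ has norm $\beta_{q+1}$. The triangle inequality gives (\ref{eq:step2}). If $V_{q+1}=V_q$, then $\alpha_q=O(\delta_{q+1})$ directly.

\textbf{Part III: induction.} Put $A_q=\sum_{r=2}^{q-1}(\Lambda_r-D_r)$ and $U_q=2^{q-1}L$. For $q\ge2$ we have $U_q\ge2L\ge T^3$ and $(q-2)L\le U_q/4$. The hypotheses give
\[
D_q\ge0.99U_q-0.505L\ge0.73U_q,\qquad A_q\le0.03U_q+0.505(q-2)L\le0.16U_q .
\]
Consequently,
\begin{align}\label{eq:margins}
D_q-\tfrac12\Lambda_q-A_q\ge0.06U_q,\qquad
\tfrac12\Lambda_q-A_q\ge0.33U_q,\qquad
D_{q+1}-\Lambda_q-A_q\ge0.28U_q,
\end{align}
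the last for $q<K$. We claim that for $2\le q\le K$,
\[
\beta_q\ge e^{-A_q-O(T^2)}\qquad\text{and}\qquad\alpha_q\ge e^{-\Lambda_q-A_q-O(T^2)}.
\]
The bound on $\beta_2$ holds by Part I. Suppose the bound on $\beta_q$ holds. By the first two margins in (\ref{eq:margins}), the last two terms of (\ref{eq:step1}) can be absorbed. This gives the bound on $\alpha_q$. By the third margin and (\ref{eq:delta}), the last term of (\ref{eq:step2}) is then at most $\alpha_q/2$. So $\beta_{q+1}\ge\alpha_qe^{D_q}/4$, which is the bound on $\beta_{q+1}$. There are at most $d$ steps, so the errors remain $O(T^2)$.

For $q=K$, the claim and $\alpha_K\le2e^{-D_K}$ give $D_K\le\Lambda_K+A_K+O(T^2)$. This is the assertion. \qed

\section{The Proofs of the Lower Bounds}\label{app:lower}

\subsection{Proof of Lemma \ref{lem:record}}

We use two elementary facts. The first is
\begin{align}\label{eq:gap}
\min\{L_b,\lambda_k(t_b)\}\le L_{b-1}e^{\Delta_{b,k}}.
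\end{align}
This is clear if $L_{b-1}\ge\lambda_k(t_b)$. Otherwise, raising the level from $L_{b-1}$ to the minimum on the left keeps it among the $k$ lowest. This increases $\Phi_k$ by the logarithm of the ratio, and raising the level further cannot decrease $\Phi_k$.

For the second fact, put $Y_b=2^b(Z_b-Z_{b-1})=L_b-\sum_{c<b}L_c$. Then $Y_b\le L_b$ and $Y_b-Y_{b-1}=L_b-2L_{b-1}$. Hence, for $1\le a<b$,
\begin{align}\label{eq:Y}
Y_b\le L_a+\sum_{c=a+1}^b(L_c-2L_{c-1}).
\end{align}

Write $\Gamma=\Gamma_m$ and $Z=Z_m$. By hypothesis, $L_b\le2^bZ_b\le2^bZ$ for all $b\le m$. Lemma \ref{lem:crude} gives $Z_m/Z_{m-1}\le5/2$. We may therefore assume $\Gamma\le\Gamma_*$ for a small absolute constant $\Gamma_*\le1/4$.

Let $K=\lceil2\log_2(1/\Gamma)\rceil$, so that $K\ge4$ and $2^{-K}\le\Gamma^2$. Since $\Gamma\ge\theta^d$, we have $d\ge32$ and $K\le d/8+1$. Thus $3K\le d<m$. For $0\le r\le2K$ and $1\le k\le K+1$,
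\begin{align}\label{eq:small}
\Delta_{m-r,k}\le\Gamma\theta^{-r-k}\le2^{1/4}\Gamma^{5/8}\le\Gamma^{1/2}.
\end{align}
For large $T$, every $O(T^2)$ term below is at most $\theta^dT^3$, and hence at most $\Gamma L_b$ for every $b$.

\textbf{Part I: the last $K$ levels nearly double.} Let $m-2K\le c\le m$. By Definition \ref{def:level} and (\ref{eq:crude}),
\[
L_c\le L_{c-K}+2\lambda_K(t_c)+O(T^2).
\]
This inequality is trivially true with $L_c$ in place of $\lambda_K(t_c)$. So (\ref{eq:gap}) and (\ref{eq:small}) give
\[
L_c-2L_{c-1}\le L_{c-K}+2L_{c-1}(e^{\Delta_{c,K}}-1)+O(T^2)\le C\,2^cZ\,\Gamma^{1/2}.
\]
Use (\ref{eq:Y}) with $a=b-K$. For $m-K\le b\le m$ we obtain $Z_b-Z_{b-1}\le CZ\Gamma^{1/2}$. Summing backwards from $m$ gives
\[
(1-\varepsilon)Z\le Z_b\le Z\quad\text{for }m-K-1\le b\le m,\qquad\text{where }\varepsilon=C(K+1)\Gamma^{1/2}.
\]
Since $L_b=2^{b-1}(2Z_b-Z_{b-1})$, it follows that
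\begin{align}\label{eq:regular}
1-2\varepsilon\le\frac{L_b}{2^{b-1}Z}\le1+\varepsilon\qquad\text{for }m-K\le b\le m.
\end{align}
We choose $\Gamma_*$ so small that $\varepsilon\le0.001$ and $\Gamma^{1/2}\le0.001$.

\textbf{Part II: the sharper bound.} Let $m-K<b\le m$ and $k\le K+1$. By (\ref{eq:small}) and (\ref{eq:regular}), we have $L_b>L_{b-1}e^{\Delta_{b,k}}$. So (\ref{eq:gap}) gives $\lambda_k(t_b)\le L_{b-1}e^{\Delta_{b,k}}$. Lemma \ref{lem:fine} therefore applies with
\[
a=m-K,\qquad L=2^{a-1}Z,\qquad \Lambda_q=L_{a+q-1}\exp(\Delta_{a+q,\,K-q+3}).
\]
Combine its conclusion with (\ref{eq:Y}), started at index $a+1$, and put $r=K-q$. This gives
\[
Y_m\le L_{a+1}+KL_a+2\sum_{r=0}^{K-2}L_{m-r-1}\big(e^{\Delta_{m-r,r+3}}-1\big)+O(T^2).
\]
Divide by $2^mZ$. Using $e^x-1\le2x$ on $[0,1]$ and $\Delta_{m-r,r+3}\le\Gamma\theta^{-2r-3}$, we get
\[
1-\frac{Z_{m-1}}{Z_m}\le(K+2)2^{-K}+2\Gamma\sum_{r\ge0}2^{-r}\theta^{-2r-3}+\Gamma\le C\Gamma .
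\]
Since $1\le Z_m/Z_{m-1}\le5/2$, the lemma follows. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Let $N_i$ be the number of queries to equation $i$ before time $T$, so that $\sum_iN_i=T$. Fix $i$ and consider the running maximum of $\ln Z_m$. It starts at $3\ln T$, and grows by at most $\ln(5/2)$ in each of the first $d$ steps. By Lemma \ref{lem:record}, it grows by at most $C\Gamma_m$ in each later step. Since $L_m\le2^mZ_m$,
\[
\ln\lambda_1(T)\le\ln\ell_i(T)\le N_i\ln2+C\sum_{d<m\le N_i}\Gamma_m+O(\ln T).
\]
For each $k$, the sum of $\Delta_{m,k}$ over all queries to all equations is $\Phi_k(T)-\Phi_k(0)\le k\ln\lambda_d(T)$. The series $\sum_{r,k}k\theta^{r+k}$ converges to an absolute constant. Lemma \ref{lem:crude} gives $\ln\lambda_d(T)\le\ln\lambda_1(T)+O(\ln T)$. Summing over $i$ therefore yields
\[
d\ln\lambda_1(T)\le T(\ln2+C\theta^d)+C_1\ln\lambda_1(T)+O(\ln T).
\]
Almost surely on $\mathcal E$, this holds for all large $T$, together with $\ln(1/\Norm{x^T-x^*})\le2\lambda_1(T)$. If $d\ge2C_1$, we conclude that
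\[
\ln\ord\le\frac d{d-C_1}\big(\ln2+C\theta^d\big)\le\ln2+\frac Cd,
\]
and hence $\ord\le2+C/d$. If $d<2C_1$, the bound $L_m\le4L_{m-1}$ gives $d\ln\lambda_1(T)\le T\ln4+O(\ln T)$. Then $\ord\le4\le2+4C_1/d$. \qed

\subsection{Proof of Theorem \ref{thm:batch}}

In a full-batch method all equations have the same query points, so they share one sequence $L_m$. The point of round $m$ is chosen at time $(m-1)d$, when every level equals $L_{m-1}$. The space $V(\max\{0,m-d\},m)$ is available at that time. Put $L_m=L_0$ for $m<0$. By (\ref{eq:crude}),
\[
L_m\le L_{m-d}+2L_{m-1}+cT^2
\]
for a constant $c$ independent of $T$. Since $\rho_d^d=2\rho_d^{d-1}+1$, induction gives $L_m+cT^2\le(T^3+cT^2)\rho_d^{m+d}$. Now $\lambda_1(T)=L_{\lfloor T/d\rfloor}$, so Lemma \ref{lem:crude} gives $\ord\le\rho_d$. Also, $\rho_d=2+\rho_d^{1-d}\le2+2^{1-d}$.

It remains to check that $R^{d-1}(R-2)>1$. For $d=3$ the left side exceeds $2.23^2\cdot0.23>1$. For $d\ge4$ it exceeds $2^{d-1}(\ln2)/d\ge2\ln2>1$. \qed

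\subsection{Proof of Corollary \ref{cor:main}}

The bounds on $\rho^*$ follow from Theorems \ref{thm:alg} and \ref{thm:lower}, as explained before the corollary. Put $x=\log_2(1+(\ln2)/(2d))$. For $d\ge3$ we have $0.47/d\le x\le1/6$. Hence
\[
\frac d{\log_2R}=d-\frac{dx}{1+x}\le d-\frac25 .
\]
In the other direction, $d/\log_2(2+C/d)\ge d/(1+C/d)\ge d-C$. \qed

\section{Proof of Proposition \ref{prop:holder}}\label{app:holder}

Let $B(c,r)$ denote the open ball. Fix a smooth function $\chi$ supported in $B(0,1)$ and equal to one on $B(0,1/2)$. Fix a small $\eta\in(0,1/4]$. We construct maps $f^{(q)}$ and balls $B_q=B(c_q,r_q)$ with two properties:
\begin{enumerate}
\item[(i)] $f^{(q)}(x)=x-c_q$ on $B_q$;
\item[(ii)] none of the first $qd$ queries of the method on $f^{(q)}$ lies in $B_q$.
\end{enumerate}
Start with $f^{(0)}(x)=x$, $c_0=0$ and $r_0=1$.

Given stage $q$, answer $d-1$ more queries using $f^{(q)}$. This determines the $2d$ points $x^t$ and $z^t$ with $qd\le t<(q+1)d$. Some equation $j$ does not occur among these $d-1$ queries. Put
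\[
r_{q+1}=\frac{\eta\,r_q^{1+\nu}}{4d+2}.
\]
The $2d+1$ balls $B(c_q+2a\,r_{q+1}e_j,\ r_{q+1})$, for $a=0,\dots,2d$, are disjoint and lie in $B(c_q,\eta r_q)$. One of them contains none of the $2d$ points. Take it as $B_{q+1}$, and define
\[
f^{(q+1)}(x)=f^{(q)}(x)-(c_{q+1}-c_q)\,\chi\Big(\frac{x-c_q}{r_q}\Big).
\]
Only equation $j$ changes, and only inside $B_q$. The first $(q+1)d-1$ answers are therefore unchanged, and (i) and (ii) hold at stage $q+1$.

The Jacobian of the $q$-th correction has norm $O(\eta r_q^\nu)$ and Lipschitz constant $O(\eta r_q^{\nu-1})$. So its $\nu$-H\"older constant is $O(\eta)$. It vanishes outside $B_q\setminus B(c_q,r_q/2)$, and these sets are disjoint. Hence $f^{(q)}$ converges in $C^1$ to a map $f$ with $\sup_x\Norm{J(x)-I}=O(\eta)$. At most two corrections contribute to any difference $J(x)-J(y)$, so $J$ has H\"older constant $O(\eta)$.

By (i), the point $x^*=\lim_qc_q$ is the zero of $f$. It lies within $\eta r_q$ of $c_q$ for every $q$, and in particular $\Norm{x^*}\le\eta$. Later corrections never change earlier answers, so the run on $f$ produces the points used in the construction. Thus
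\[
\Norm{x^t-x^*}\ge r_{q+1}/2\qquad\text{for }qd\le t<(q+1)d .
\]
Since $\ln(1/r_q)$ is at most a constant times $(1+\nu)^q$, the order is at most $1+\nu$. \qed

\end{document}
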